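# Finite-dimensional ambient spaces for smooth metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Laplacians built from a metric $d$ on a closed $m$-manifold converge whenever $d^2$ is smooth with nondegenerate Hessian, just as they do when $d$ is the distance of an ambient Riemannian manifold. We ask whether such an ambient manifold must exist. For $m\le3$ it exists for an open dense set of these metrics. For $m\ge4$ there is an open set for which it does not. The threshold comes from Hilbert's theorem on quartic forms: a quartic form read off from $d^2$ has to be a sum of squares, and a strict version of this condition gives an exact distance-preserving embedding in dimension $O(m^2)$. For every $m$, a generic smooth metric embeds exactly in a finite-dimensional normed space.

*Keywords:* Manifold learning, distance-preserving embedding, sums of squares, Wasserstein space.

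## 1. Introduction

Let $\mathcal M$ be a closed $m$-manifold and $d$ a metric on it. We call $d$ a *smooth metric* if $D:=d^2$ is smooth and $g_x:=\frac12\mathrm{Hess}_xD(\cdot,x)$ is positive definite for all $x$. Xu and Singer [17] showed that graph Laplacians built from such a metric converge pointwise to the Laplace–Beltrami operator of $g$. One of their basic examples is a submanifold of a Riemannian manifold with the ambient distance [17, Corollary 3.5.1].

We study the converse. Call $d$ *chordal* if there are a smooth finite-dimensional Riemannian manifold $(\mathcal N,h)$ without boundary and a map $\iota\colon\mathcal M\to\mathcal N$ such that
$$d_h(\iota(x),\iota(y))=d(x,y)\qquad\text{for all }x,y\in\mathcal M.\tag{1}$$
Which smooth metrics are chordal? When (1) holds, no algorithm based on pairwise distances can tell the data from data on a Riemannian submanifold. So the question measures how much generality is gained by passing to metric spaces.

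An example shows what can go wrong. Let $q$ be a positive definite quartic form on $\mathbb R^m$, and on a flat torus set
$$d^2(x,x+v)=|v|^2-q(v)\qquad\text{for small }v.\tag{2}$$
This extends to a smooth metric (Lemma 3.2), and the limiting Laplacian is the flat one for every $q$. On a submanifold with second fundamental form $\mathrm{II}$, however, the squared chord falls short of the squared arc by $|\mathrm{II}(v,v)|^2/12$ to leading order. So (2) can come from a submanifold only if $q$ is a sum of squares of quadratic forms.

For a general smooth metric, we define a field of quartic forms $Q$ and a function $P$ by
$$D(x,\exp_xv)=|v|^2-\tfrac1{12}Q_x(v)+O(|v|^5),\qquad P:=D-\tfrac14|\partial_xD|_g^2.\tag{3}$$
The triangle inequality forces $P\ge0$ and $Q\ge0$. We use two assumptions.

**Assumption 1** (Strictness). (i) $d(x,z)<d(x,y)+d(y,z)$ whenever $y\notin\{x,z\}$. (ii) $P\ge c\,d_g^4$ for some $c>0$.

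**Assumption 2.** For every $x$, the form $Q_x$ lies in the interior of the cone of sums of squares.

Metrics satisfying Assumption 1 are called *strict*. We will see that they are open and dense among smooth metrics.

Our first result is that the obstruction in the example is essentially the only one. If $d$ is chordal, then every $Q_x$ is a sum of squares, with no regularity required of $\iota$ (Theorem 3.1). Conversely, under Assumptions 1 and 2, (1) holds for a Riemannian metric on $\mathbb R^{4m^2+8m+1}$ (Theorem 3.2). Neither the higher Taylor coefficients of $D$ nor the distances between far points impose further conditions, and the order $m^2$ is optimal. In particular,

> *every strict metric on $\mathcal M$ is chordal if and only if $\dim\mathcal M\le3$.*

Our second result is that the obstruction disappears for norms. In every dimension, a strict metric has a smooth distance-preserving embedding in a finite-dimensional normed space (Theorem 3.3). Thus a generic smooth metric belongs to the setting of manifold learning with arbitrary norms of Kileel et al. [10].

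Section 2 recalls Hilbert's theorem and discusses earlier work. Section 3 contains the embedding theorems, with four technical lemmas proved in Appendix A. Section 4 treats examples, including kernel and Wasserstein distances.

### 1.1. Notation and assumptions

Throughout, $\mathcal M$ is closed and connected, $m\ge1$, and smooth means $C^\infty$. By Whitney's theorem we take $\mathcal M\subset\mathbb R^n$ with $n=2m$ and diameter at most $1$. We write $r=|x-y|$ for the Euclidean distance of $x,y\in\mathcal M$.

A *divergence* is a smooth symmetric function $D$ on $\mathcal M\times\mathcal M$ that vanishes on the diagonal, is positive elsewhere, and has positive definite $g$. We do not require $d=\sqrt D$ to be a metric. A *germ* is such a function defined only near the diagonal. Divergences, and hence smooth metrics, carry the $C^\infty$ topology of $D$.

We write $\partial_xD,\partial_yD$ for the partial differentials and $\log$ for the local inverse of $\exp$. A smooth function is *flat* on a set if it vanishes there with all its derivatives. For functions of $(x,y)$ or $(x,y,t)$, flat means flat on $\{x=y\}$. The letters $c,C$ denote positive constants that may change from line to line.

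## 2. Background

### 2.1. Sums of squares

Let $\Sigma$ be the cone of sums of squares of quadratic forms on an $m$-dimensional Euclidean space. It is closed, as is the set of sums of $k$ squares for each $k$.

The cone $\Sigma$ is the image of the positive semidefinite forms $G$ on symmetric matrices under the linear surjection $G\mapsto G(vv^T,vv^T)$. Hence $\operatorname{int}\Sigma$ is the image of the positive definite forms. In particular, $|v|^4\in\operatorname{int}\Sigma$.

Hilbert [8] proved that every nonnegative quartic form lies in $\Sigma$ if and only if $m\le3$. So for $m\le3$, all positive definite quartics lie in $\operatorname{int}\Sigma$. For $m\ge4$, some positive definite quartics lie outside $\Sigma$, since $\Sigma$ is closed.

### 2.2. Related work

The estimate $D-d_g^2=O(d_g^4)$ is proved for metrics in [17], and Xu [16] extended it to symmetric divergences. For Riemannian submanifolds, the identity $Q_x(v)=|\mathrm{II}(v,v)|^2$ is known; see, e.g., [13]. We are not aware of earlier work on recovering an ambient space from such a $D$.

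Nash's theorem [11] and its Finsler analogue [1] preserve lengths of curves. They prescribe $g$, whereas (1) prescribes a function of two points. Exact embeddability in Hilbert space was characterized by Schoenberg [12].

Several approximate results have finite-dimensional targets. Katz and Katz [9] embed closed Riemannian manifolds in finite-dimensional normed spaces with distortion arbitrarily close to $1$. Dutta and Dutta [6] study Euclidean approximations of Gaussian kernel distances on manifolds. Fefferman et al. [7] characterize the metric spaces that are close to Riemannian manifolds of bounded geometry.

The closest exact result we know is due to Burago and Ivanov [2]. They show that a small perturbation, supported away from the diagonal, of the boundary distance of a simple Finsler disc is again a Finsler boundary distance. They also observe that the Riemannian analogue is false. We allow high codimension, and in return obtain Riemannian realizations with no smallness condition and with $D$ prescribed up to the diagonal.

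Our construction borrows several classical devices. These are Prony's recovery of an atomic measure from its moments, the use of a 1-form to make a foliation geodesic (see [14]), the rank-two BFGS update, and the penalization of quadratic forms (see [5]).

## 3. Distance-preserving embeddings

### 3.1. The quartic form and strict metrics

**Lemma 3.1.** *Let $D$ be a germ.*

*(a) If $F$ is smooth and symmetric near the diagonal and $F=O(r^k)$, then $F(x,\exp_xv)=T_x(v)+O(|v|^{k+1})$ for a smooth field $T$ of forms of degree $k$. If $k$ is odd, then $T=0$.*

*(b) The expansion (3) holds, and $P(x,\exp_xv)=\frac14Q_x(v)+O(|v|^5)$.*

*Proof.* The expansion in (a) is Taylor's theorem. In a chart, exchanging $x$ and $\exp_xv$ replaces $v$ by $-v+O(|v|^2)$. Hence $T_x(-v)=T_x(v)$.

Applying (a) to $F=D-d_g^2=O(r^3)$ gives (3); this use of symmetry is from [16]. Moving $x$ along the geodesic towards $y=\exp_xv$ gives $\partial_xF(v)=\frac13Q_x(v)+O(|v|^5)$. The gradient of $d_g^2$ in $x$ is $-2v$, so
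$$\tfrac14|\partial_xD|^2=|v|^2-\tfrac13Q_x(v)+O(|v|^5).$$
Subtracting this from (3) proves (b). ∎

Off the diagonal, $P=D(1-|\partial_xd|^2)$. If $d$ is a metric, then $|\partial_xd|\le1$, so $P\ge0$ and $Q\ge0$. Assumption 1(ii) says exactly that $|\partial_xd|<1$ off the diagonal and that every $Q_x$ is positive definite.

**Lemma 3.2.** *(a) Assumptions 1 and 2 each define an open set of divergences.*

*(b) A germ with positive definite $Q$ agrees near the diagonal with the square of a strict metric. This metric can be taken constant outside an arbitrarily small neighborhood of the diagonal.*

The proof is in Appendix A.1. Applying (b) to
$$d_g^2(x,y)-\tfrac1{24}\big(Q_x(\log_xy)+Q_y(\log_yx)\big)\tag{4}$$
shows that every pair $(g,Q)$ with $Q$ positive definite comes from a strict metric.

Part (b) also gives local versions of Theorems 3.2 and 3.3. For a germ satisfying the relevant condition on $Q$, the embeddings preserve all sufficiently small distances. This covers the case, considered in [16, 17], where $D$ is smooth only near the diagonal.

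### 3.2. A necessary condition

**Lemma 3.3.** *Fix $x$. Let $V$ map a neighborhood of $x$ into a Hilbert space, with $V(\exp_xv)=Lv+\frac12B(v,v)+o(|v|^2)$ for a linear $L$ and a bilinear $B$. Suppose that*
$$|V(y)|^2=D(x,y),\qquad\langle V(y),L\xi\rangle=-\tfrac12\partial_xD(x,y)\,\xi\quad(\xi\in T_x\mathcal M).\tag{5}$$
*Then $P(x,y)=|V(y)^\perp|^2$ and $Q_x(v)=|B(v,v)^\perp|^2$, where $\perp$ denotes the component orthogonal to the image of $L$. In particular, $Q_x\in\Sigma$.*

*Proof.* By the first identity, $L$ is isometric. By the second, the projection of $V(y)$ to the image of $L$ has norm $\frac12|\partial_xD|$. Thus $P=|V^\perp|^2$, and Lemma 3.1(b) gives the formula for $Q_x$. ∎

**Theorem 3.1.** *Let $d$ be a smooth metric. Suppose that a map $\iota\colon\mathcal M\to(\mathcal N,h)$ satisfies (1) near the diagonal. Then every $Q_x$ is a sum of at most $\dim\mathcal N-m$ squares.*

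*Proof.* We first show that $\iota$ is $C^{1,1}$. It is clearly Lipschitz. For small $v\in T_x\mathcal M$, put $A_\pm=\log_{\iota(x)}\iota(\exp_x(\pm v))$. Squared distances in a normal ball of radius $O(|v|)$ are Euclidean up to $O(|v|^4)$. So (3) gives
$$|A_\pm|^2=|v|^2+O(|v|^4),\qquad|A_+-A_-|^2=4|v|^2+O(|v|^4).$$
By the parallelogram law, $|A_++A_-|=O(|v|^2)$, uniformly in $x$. The second differences of $\iota$ in charts are therefore $O(|v|^2)$. Its components are both semiconvex and semiconcave, and hence $C^{1,1}$.

It follows that $\iota$ has a second-order expansion at almost every $x$. At such a point, $V=\log_{\iota(x)}\circ\,\iota$ satisfies (5) by the first variation formula. Lemma 3.3 writes $Q_x$ as a sum of $\dim\mathcal N-m$ squares. This is a closed condition, so it holds for all $x$. ∎

### 3.3. Sufficient conditions

**Theorem 3.2.** *Let $d$ be a smooth metric satisfying Assumptions 1 and 2, and let $N=4m^2+8m+1$. Then (1) holds for a smooth embedding $\iota\colon\mathcal M\to\mathbb R^N$ and a smooth Riemannian metric on $\mathbb R^N$ that is Euclidean outside a compact set.*

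The proof has three stages. We match $D$ to infinite order on the diagonal, then join each pair of points by a geodesic of the correct length, and finally remove all shortcuts. The first stage is the following lemma, proved in Appendix A.2. Let $Z$ be the space of symmetric $n\times n$ matrices, and regard $\mathcal M$ as the subset $\mathcal M\times\{0\}$ of $Y:=\mathbb R^n\times Z$.

**Lemma 3.4.** *If a divergence $D_0$ satisfies Assumption 2, there is a complete Riemannian metric $h_0$ on $Y$ such that $D_0-d_{h_0}^2$ is flat on the diagonal of $\mathcal M\times\mathcal M$.*

For the second stage, put
$$\Omega=\{(x,y,t):x\ne y,\ 0<t<1\},\qquad\tau(x,y,t)=(y,x,1-t).$$

**Proposition 3.1.** *Under Assumptions 1 and 2, there are a smooth embedding $\iota\colon\mathcal M\to\mathbb R^N$, a complete Riemannian metric $h$ on $\mathbb R^N$, and a smooth map $\Gamma\colon\mathcal M\times\mathcal M\times[0,1]\to\mathbb R^N$ such that:*

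*(a) $\Gamma(x,y,\cdot)$ is a geodesic from $\iota(x)$ to $\iota(y)$ of speed $d(x,y)$. For $x\ne y$, it is not tangent to $\iota(\mathcal M)$ at either end.*

*(b) $\Gamma\circ\tau=\Gamma$, and $\Gamma$ embeds $\Omega/\tau$ as a submanifold $S$ disjoint from $\iota(\mathcal M)$.*

We call the curves $\Gamma(x,y,\cdot)$ *chords*. The image of $\Gamma$ is the compact set $\overline S=S\cup\iota(\mathcal M)$.

*Proof.* **1. The embedding.** Define
$$\psi(x)=(x,xx^T,|x|^2x)\in Y':=\mathbb R^n\times Z\times\mathbb R^n.$$
For small $\delta>0$, the function $D_0=D-\delta|\psi(x)-\psi(y)|^2$ is a divergence, and it satisfies both assumptions by Lemma 3.2. Denote its invariants by $g_0$ and $P_0$. Take $h_0$ from Lemma 3.4 and set
$$\mathbb R^N=Y\times\mathbb R\times Y',\qquad h_1=h_0\oplus|\cdot|^2\oplus\delta|\cdot|^2,\qquad\iota(x)=(x,0,\psi(x)).$$
The dimension is $n^2+4n+1=N$.

**2. Initial velocities.** Near the diagonal, let $\nu(x,y)$ be the component of $\log^{h_0}_xy$ normal to $\mathcal M$ in $Y$. By Lemmas 3.3 and 3.4, $P_0-|\nu|^2$ is flat. Since $P_0\ge cr^4$, the function $\sqrt{P_0}/|\nu|-1$ extends smoothly to the diagonal and is flat.

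Choose a smooth function $\theta$ on $\mathcal M\times\mathcal M$ that equals $0$ near the diagonal and $\pi/2$ outside a small neighborhood of it. Define a vector at $\iota(x)$ by
$$V(x,y)=\Big(-\tfrac12\operatorname{grad}^{g_0}_xD_0+\cos\theta\,\frac{\sqrt{P_0}}{|\nu|}\,\nu,\ \ \sin\theta\,\sqrt{P_0},\ \ \psi(y)-\psi(x)\Big).$$
This is smooth on $\mathcal M\times\mathcal M$, and it is not tangent to $\iota(\mathcal M)$ when $x\ne y$. It differs from $\log^{h_1}_{\iota(x)}\iota(y)$ by a flat function. By the definition of $P_0$,
$$h_1(V,V)=D,\qquad h_1(V,\mathrm d\iota\,\xi)=-\tfrac12\partial_xD\,\xi.\tag{6}$$

**3. The chords.** Choose a smooth $\chi$ with $\chi(t)+\chi(1-t)=1$ and $\chi=1$ on $[0,\frac13]$. Using the exponential map of $h_1$, set
$$\Gamma(x,y,t)=\chi(t)\exp_{\iota(x)}\big(tV(x,y)\big)+\chi(1-t)\exp_{\iota(y)}\big((1-t)V(y,x)\big).$$
Then $\Gamma\circ\tau=\Gamma$, and the chords are $h_1$-geodesics for $t\notin[\frac13,\frac23]$. Near the diagonal, $\Gamma$ differs by a flat function from the family $\widehat\Gamma$ of minimizing $h_1$-geodesics.

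The $Y'$-component of $\Gamma$ is $(1-t)\psi(x)+t\psi(y)$. It lists moments of the measure $(1-t)\delta_x+t\delta_y$, and so it keeps different chords apart. To state this precisely, call a smooth function of $(x,y,t)$ *admissible* if it is flat, $\tau$-invariant, and zero for $t\notin[\frac13,\frac23]$. The next lemma is proved in Appendix A.3.

**Lemma 3.5.** *The map $\Gamma$ satisfies Proposition 3.1(b). For $t\in[\frac13,\frac23]$, the least singular value of $\mathrm d\Gamma$ is at least $cr^\ell$ for some $\ell$. Moreover:*

*(i) Every admissible function equals $\tilde f\circ\Gamma$ for some $\tilde f\in C_c^\infty(\mathbb R^N)$.*

*(ii) If $\beta$ is admissible with values in $(\mathbb R^N)^*$ and annihilates $TS$, there is $\tilde f\in C_c^\infty(\mathbb R^N)$ with $\tilde f=0$ and $\mathrm d\tilde f=\beta$ along $S$.*

*In both cases, $\tilde f$ can be chosen flat on $\iota(\mathcal M)$ and at the points $\Gamma(x,y,t)$ with $t\notin[\frac13,\frac23]$.*

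**4. The geodesic equation along $S$.** Let $X=\partial_t\Gamma$. Let $\xi$ be $\partial_t$ or a vector field on $\mathcal M\times\mathcal M$. For any Riemannian metric $h'$ with Levi-Civita connection $\nabla'$,
$$h'(\nabla'_XX,\mathrm d\Gamma\,\xi)=\partial_t\big[h'(X,\mathrm d\Gamma\,\xi)\big]-\tfrac12\xi\big[h'(X,X)\big].\tag{7}$$
The right side vanishes if the 1-form $h'(X,\mathrm d\Gamma\,\cdot)$ equals
$$\alpha:=D\,\mathrm dt+\tfrac t2\,\partial_yD-\tfrac{1-t}2\,\partial_xD.$$

Put $\alpha_1=h_1(X,\mathrm d\Gamma\,\cdot)$. Integrating (7) from the initial values (6) gives $\alpha_1=\alpha$ for $t\le\frac13$. Both forms change sign under $\tau$, so they also agree for $t\ge\frac23$. The same integration applied to $\widehat\Gamma$ shows that $\alpha-\alpha_1$ is flat.

Let $b$ be the covector along $\Gamma|_\Omega$ that pulls back to $\alpha-\alpha_1$ and vanishes on the Euclidean normal space of $S$. By the singular value bound, $b$ extends to a flat function. With $X^\flat=h_1(X,\cdot)$, set
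$$H=\frac{(X^\flat+b)\otimes(X^\flat+b)}{D}-\frac{X^\flat\otimes X^\flat}{h_1(X,X)}.$$
Both denominators are at least $cr^2$, and they differ by $b(X)$. Hence the entries of $H$ are admissible.

The form $h_1-X^\flat\otimes X^\flat/h_1(X,X)$ is positive semidefinite with kernel $\mathbb RX$, and $(X^\flat+b)(X)=D>0$. Therefore $h_1+H$ is positive definite along $S$, and $(h_1+H)(X,\cdot)=X^\flat+b$.

Extend $H$ entrywise to a symmetric tensor $\widetilde H$ by Lemma 3.5(i). After multiplying $\widetilde H$ by a cutoff equal to $1$ near $\overline S$, we obtain a complete Riemannian metric $h_2=h_1+\widetilde H$ with $h_2(X,\mathrm d\Gamma\,\cdot)=\alpha$.

**5. The geodesic equation across $S$.** By (7), the covector $\beta=h_2(\nabla^{h_2}_XX,\cdot)$ annihilates $TS$. It is admissible, by the last sentence of Lemma 3.5 and the flatness of $\Gamma-\widehat\Gamma$. So is $\beta/D$.

By Lemma 3.5(ii), choose $f$ with $f=0$ and $\mathrm df=\beta/D$ along $S$, and put $h=e^{2f}h_2$. Along $S$ we have $h(X,X)=D$ and
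$$\nabla^h_XX=\nabla^{h_2}_XX+2\,\mathrm df(X)\,X-D\operatorname{grad}^{h_2}f=0.$$
This proves (a). ∎

Short chords now minimize length, but long ones need not. We correct this by penalizing motion that does not follow a chord.

*Proof of Theorem 3.2.* Take $\iota,h,\Gamma$ from Proposition 3.1 and identify $\mathcal M$ with its image. Since short geodesics minimize, there is $r_0>0$ such that $d=d_h$ for all pairs in $\mathcal M$ with $d_h\le r_0$.

**1. The penalty.** The submanifold $S$ is closed in $\mathbb R^N\setminus\mathcal M$. Take a locally finite cover of this open set by relatively compact charts of two kinds, with a subordinate partition of unity $\varphi_i$.

- Charts of the first kind miss $S$. On them, let $\Theta_i=\varphi_ih$.
- Charts of the second kind have coordinates $(a,t,b)$, where $S=\{b=0\}$ and $(a,t)=((x,y),t)$ parametrizes $S$ through $\Gamma$. On them, let $\Theta_i=\varphi_i(|\mathrm da|^2+|\mathrm db|^2+|b|^2\mathrm dt^2)$.

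For $\epsilon_i>0$ decreasing fast enough, $\Theta=\sum\epsilon_i\Theta_i$ is a smooth positive semidefinite tensor on $\mathbb R^N$. It is positive definite off $\overline S$, and its kernel on $S$ is $\mathbb RX$.

For a symmetric tensor $k$, write $\mathcal E_k(\gamma)=\int_0^1k(\dot\gamma,\dot\gamma)\,dt$. This is a smooth function on $H^1([0,1],\mathbb R^N)$. Each chord has $\mathcal E_\Theta=0$, so it is a critical point of $\mathcal E_\Theta$. It is therefore a geodesic of
$$h_\Lambda=h+\Lambda\Theta\qquad(\Lambda\ge0),$$
with unchanged length. Thus $d_{h_\Lambda}\le d$ on $\mathcal M$, and $d_{h_\Lambda}$ is nondecreasing in $\Lambda$.

By compactness, it suffices to find for each pair $(x_0,y_0)$ a neighborhood and a $\Lambda$ such that $d_{h_\Lambda}=d$ on that neighborhood. If $x_0=y_0$, take $\Lambda=0$. Otherwise, let $\gamma=\Gamma(x_0,y_0,\cdot)$.

**2. Nearby competitors.** Let $I_h$ and $I_\Theta\ge0$ be the Hessians of $\mathcal E_h$ and $\mathcal E_\Theta$ at $\gamma$, restricted to $H^1_0$. Suppose $I_\Theta(W)=0$. In each chart of the second kind,
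$$\int\varphi_i(\gamma)\big(|\dot W_a|^2+|\dot W_b|^2+|W_b|^2\big)\,dt=0.$$
Hence $W=\mathrm d\Gamma(\xi,\eta,\lambda(t))$ on $(0,1)$, with $\xi\in T_{x_0}\mathcal M$ and $\eta\in T_{y_0}\mathcal M$ fixed. Since $W(0)=0$ and $\dot\gamma(0)$ is not tangent to $\mathcal M$, letting $t\to0$ gives $\xi=0$. Likewise $\eta=0$. So $W=\lambda\dot\gamma$, and
$$I_h(W)=2D(x_0,y_0)\int\dot\lambda^2\,dt>0\qquad\text{unless }W=0.\tag{8}$$

We claim that $I_h+\Lambda_0I_\Theta$ is coercive for some $\Lambda_0$. If not, there are unit vectors $W_j\in H^1_0$ with $I_h(W_j)+jI_\Theta(W_j)\le1/j$. A subsequence converges weakly and uniformly to some $W$. The inequality $I_h(W_j)\ge c-C\|W_j\|_{L^2}^2$ gives $W\ne0$. Weak lower semicontinuity gives $I_\Theta(W)=0$ and $I_h(W)\le0$, contradicting (8).

By continuity of the Hessian, $\mathcal E_{h_{\Lambda_0}}$ is convex in the $H^1_0$ directions on some $H^1$-ball $\mathcal B$ about $\gamma$. So each chord in $\mathcal B$ minimizes $\mathcal E_{h_{\Lambda_0}}$ among curves in $\mathcal B$ with the same ends. The same then holds for every $\Lambda\ge\Lambda_0$.

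**3. Arbitrary competitors.** Suppose that no neighborhood and no $\Lambda$ work. Then there are $\Lambda_j\to\infty$, pairs $(x_j,y_j)\to(x_0,y_0)$, and curves $\gamma_j$ from $x_j$ to $y_j$ with
$$\mathcal E_{h_{\Lambda_j}}(\gamma_j)<D(x_j,y_j).$$
Since $h$ is complete, a subsequence converges uniformly and weakly in $H^1$. Its limit $\gamma_\infty$ satisfies $\mathcal E_\Theta(\gamma_\infty)=0$ and $\mathcal E_h(\gamma_\infty)\le D(x_0,y_0)$.

The first condition forces $\gamma_\infty$ to stay in $\overline S$, and each of its excursions from $\mathcal M$ to stay on a single chord. So the $h$-length of an excursion is at least the $d$-distance between its ends.

The same bound holds for every subarc with ends in $\mathcal M$. To see this, partition its time interval finely, and mark the first and last visits to $\mathcal M$ in each piece that contains one. Between consecutive marks the arc is either an excursion or has length at most $r_0$. The bound holds in both cases, and the triangle inequality for $d$ adds up the pieces.

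By Assumption 1(i), $\gamma_\infty$ therefore meets $\mathcal M$ only at $x_0$ and $y_0$. Some excursion joins these two points. It runs along $\gamma$ and uses all the available length. Equality in the Cauchy–Schwarz inequality forces constant speed, so $\gamma_\infty=\gamma$.

It follows that $\mathcal E_h(\gamma_j)\to\mathcal E_h(\gamma)$, so the convergence is strong in $H^1$. For large $j$, both $\gamma_j$ and $\Gamma(x_j,y_j,\cdot)$ lie in $\mathcal B$. This contradicts Step 2.

Thus (1) holds for some $h_\Lambda$. Changing $h_\Lambda$ at distance greater than $\operatorname{diam}(\mathcal M,d)$ from $\mathcal M$ does not affect (1), so we may make it Euclidean outside a compact set. ∎

**Remark 3.1.** The order $m^2$ is optimal. By counting parameters, sums of $k$ squares have measure zero among quartics when
$$k<\binom{m+3}{4}\Big/\binom{m+1}{2}=\frac{(m+2)(m+3)}{12}.$$
Use (4) with a small perturbation of $Q=|v|^4$ that avoids these sets at one point. The resulting metric satisfies both assumptions. By Theorem 3.1, it requires $\dim\mathcal N\ge m+(m+2)(m+3)/12$.

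### 3.4. A critical bandwidth and the dimension threshold

The Gaussian kernel $k_\varepsilon=e^{-d^2/2\varepsilon}$ of the graph Laplacian defines a kernel distance $d_\varepsilon:=\sqrt{2\varepsilon(1-k_\varepsilon)}$. Let
$$\lambda_*:=\min\{\lambda\ge0:\ Q_x+\lambda|\cdot|^4\in\Sigma\text{ for all }x\},\qquad\varepsilon_*:=3/\lambda_*\in(0,\infty].$$
The minimum exists because $\mathcal M$ is compact, $\Sigma$ is closed, and $|v|^4\in\operatorname{int}\Sigma$.

**Corollary 3.1.** *Let $d$ be any smooth metric. Then $d_\varepsilon$ is a strict metric for every $\varepsilon>0$. It is chordal for $\varepsilon<\varepsilon_*$ and not chordal for $\varepsilon>\varepsilon_*$. If $m\le3$, then $\varepsilon_*=\infty$.*

*Proof.* We have $d_\varepsilon=\phi(d)$, where $\phi(0)=0$ and
$$\phi'(s)^2=\frac{ue^{-u}}{e^u-1},\qquad u=\frac{s^2}{2\varepsilon}.$$
So $\phi'$ is positive and decreases strictly from $1$. This gives Assumption 1(i), and $|\partial_xd_\varepsilon|<1$ off the diagonal.

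Since $d_\varepsilon^2=D-D^2/(4\varepsilon)+O(D^3)$, the metric $g$ is unchanged and $Q$ becomes $Q+(3/\varepsilon)|v|^4$. This is positive definite, so $d_\varepsilon$ is strict. The new form lies in $\operatorname{int}\Sigma$ everywhere if $\varepsilon<\varepsilon_*$, and outside $\Sigma$ somewhere if $\varepsilon>\varepsilon_*$. Now apply Theorems 3.1 and 3.2. The last claim is Hilbert's theorem. ∎

As $\varepsilon\to\infty$, we have $d_\varepsilon^2\to D$ in $C^\infty$. Together with Lemma 3.2, this shows that strict metrics are open and dense among smooth metrics.

**Corollary 3.2.** *(a) If $m\le3$, every strict metric is chordal.*

*(b) If $m\ge4$, every Riemannian metric $g$ on $\mathcal M$ is induced by a strict metric $d$ that is not chordal. No smooth metric whose square is sufficiently $C^4$-close to $d^2$ is chordal either.*

*(c) For every $m$, a smooth metric is a limit of smooth chordal metrics if and only if $Q_x\in\Sigma$ for all $x$.*

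*Proof.* For $m\le3$, Assumption 1 implies Assumption 2 by Hilbert's theorem, which gives (a).

For (b), use (4) with a positive definite field $Q$ that lies outside $\Sigma$ at one point. By Lemma 3.1(b), $Q$ depends continuously on the 4-jet of $D$. So Theorem 3.1 rules out $d$ and all nearby metrics.

The same continuity gives necessity in (c). For sufficiency, we have $\lambda_*=0$, and we let $\varepsilon\to\infty$ in Corollary 3.1. ∎

### 3.5. Normed spaces

**Theorem 3.3.** *Every strict metric, in any dimension $m$, has a smooth distance-preserving embedding in a finite-dimensional normed space.*

We look for a finite-dimensional space of functions in which every pair of points realizes the Lipschitz constant of some nonconstant function.

Compactify the set of pairs $x\ne y$ by adding the unit tangent bundle of $g$, using the collar
$$(p,v,\rho)\longmapsto\big(\exp_p(-\sqrt\rho\,v),\ \exp_p(\sqrt\rho\,v)\big),\qquad|v|=1.$$
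This gives a compact manifold $\widehat{\mathcal M}$ with boundary $\{\rho=0\}$. For $f\in C^\infty(\mathcal M)$, define the *slope*
$$\sigma f(x,y)=\frac{f(y)-f(x)}{d(x,y)}.$$
In the collar, the slope extends to a smooth even function of $\sqrt\rho$. By Whitney's theorem on even functions [15], it is smooth in $\rho$, and hence on $\widehat{\mathcal M}$. Its maximum is the Lipschitz constant of $f$.

Let $f_k(p,v)$ be the $k$th derivative of $s\mapsto f(\exp_psv)$ at $0$. By (3),
$$\sigma f=f_1+\frac\rho6\big(f_3+Q_p(v)f_1\big)+\rho^2\Big(\frac{f_5}{120}+a_3f_3+a_1f_1\Big)+O(\rho^3),\tag{9}$$
where $a_1,a_3$ are smooth functions of $(p,v)$ that do not depend on $f$. The following lemma is proved in Appendix A.4.

**Lemma 3.6.** *Let $d$ be strict and $\omega\in\widehat{\mathcal M}$. There is $f_\omega\in C^\infty(\mathcal M)$ whose slope equals $1$ at $\omega$ and is less than $1$ elsewhere. At $\omega$, this slope has zero differential and negative definite Hessian, including in the $\rho$ direction if $\omega$ is a boundary point.*

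*Proof of Theorem 3.3.* We first check that $f\mapsto\mathrm d(\sigma f)_\omega$ maps onto $T_\omega^*\widehat{\mathcal M}$. At an interior point $(x,y)$, use functions that vanish at $x$ and $y$ and have arbitrary differentials there. At a boundary point, the derivative of $\sigma f$ along $(\dot p,\dot v,\dot\rho)$ is
$$\mathrm{Hess}f(\dot p,v)+\mathrm df(\dot v)+\tfrac16\dot\rho\,\big(f_3+Q_p(v)f_1\big).$$
Suppose this vanishes for all $f$. Testing with cubic, quadratic and linear forms in normal coordinates gives, in turn, $\dot\rho=0$, $\dot p=0$ and $\dot v=0$. By compactness, the map is onto for all $\omega$ already on one finite-dimensional space $\mathcal F_1\subset C^\infty(\mathcal M)$.

Fix $\omega$, and take a convex coordinate neighborhood $U$ on whose closure $\sigma f_\omega$ has negative definite Hessian. For $\omega'$ near $\omega$, there is a small $f'\in\mathcal F_1$ such that $\sigma(f_\omega+f')$ has zero differential at $\omega'$. This slope is concave on $U$, so $\omega'$ maximizes it on $U$. Since $\sigma f_\omega\le1-c$ off $U$, the maximum is global and positive once $\omega'$ is close enough to $\omega$.

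Finitely many such neighborhoods cover $\widehat{\mathcal M}$. Let $\mathcal F$ be the span of $\mathcal F_1$ and the corresponding $f_\omega$, taken modulo constants and equipped with the Lipschitz norm. Fix $x_0$ and define
$$\iota\colon\mathcal M\to\mathcal F^*,\qquad\iota(x)(f)=f(x)-f(x_0).$$
Each pair $x\ne y$ realizes the Lipschitz constant of a nonzero element of $\mathcal F$. Hence $\|\iota(y)-\iota(x)\|=d(x,y)$. The map $\iota$ is smooth and bi-Lipschitz, so it is a smooth embedding. ∎

**Remark 3.2.** Here the dimension cannot be bounded in terms of $m$, even under Assumption 2. The metrics of Lemma 3.2(b) contain arbitrarily large equilateral sets. Comparing volumes shows that an equilateral set in an $N$-dimensional normed space has at most $3^N$ points.

## 4. Examples

### 4.1. A metric on the four-torus

The Choi–Lam form
$$q_0(v)=v_1^2v_2^2+v_2^2v_3^2+v_3^2v_1^2+v_4^4-4v_1v_2v_3v_4$$
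is nonnegative and is not a sum of squares [3]. For small $\eta>0$, the form $q=q_0+\eta|v|^4$ is positive definite and lies outside $\Sigma$. Then (2) extends to a strict metric on $\mathbb T^4$. Its graph Laplacians converge to the flat Laplacian by [17], and it embeds in a finite-dimensional normed space. It has no distance-preserving map into any Riemannian manifold.

### 4.2. Hilbert spaces and kernel distances

For a smooth embedding $\iota$ of $\mathcal M$ in a Hilbert space, Lemma 3.3 applies to $V(y)=\iota(y)-\iota(x)$, so $\lambda_*=0$.

In particular, consider the Gaussian kernel distance on a closed submanifold of Euclidean space. The kernel has infinite rank, so this distance does not embed in any finite-dimensional Euclidean space. By Corollary 3.1 and Theorem 3.2, it embeds without distortion in a Riemannian manifold of dimension $4m^2+8m+1$, for every bandwidth.

### 4.3. Wasserstein distance

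Let $\{\varrho_x\}_{x\in\mathcal M}$ be positive probability densities on a flat torus, jointly smooth in $x$ and the spatial variable $z$. Suppose that $x\mapsto\varrho_x$ is an injective immersion, and let $d(x,y)=W_2(\varrho_x,\varrho_y)$.

By [4] and elliptic regularity, the optimal map is $z\mapsto z+\nabla u_{xy}(z)$. Here $u_{xy}$ is the unique smooth mean-zero solution of
$$\varrho_y(z+\nabla u)\det(I+\mathrm{Hess}\,u)=\varrho_x,\qquad I+\mathrm{Hess}\,u>0,$$
and $D(x,y)=\int|\nabla u_{xy}|^2\varrho_x$. The linearized operator $w\mapsto\operatorname{div}\big(\varrho_x(I+\mathrm{Hess}\,u)^{-1}\nabla w\big)$ is invertible between mean-zero Hölder spaces. By the implicit function theorem, $u_{xy}$ and $D$ are smooth in $(x,y)$.

Fix $x$ and let $V(y)=\nabla u_{xy}\in L^2(\varrho_x)$. Its differential $L$ at $x$ satisfies $\operatorname{div}(\varrho_xL\xi)=-\partial_\xi\varrho_x$. Thus $L$ is injective and $d$ is a smooth metric. Coupling through $\varrho_x$ gives
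$$D(x',y)\le\|V(x')-V(y)\|^2,$$
with equality at $x'=x$. Differentiating at $x'=x$ yields (5), so $Q_x\in\Sigma$.

Hence, for every $m$, the Wasserstein distance on such a family is a $C^\infty$ limit of chordal metrics with ambient dimension $4m^2+8m+1$. All its kernel distances $d_\varepsilon$ are exactly chordal. The metric of Section 4.1 arises from no such family.

### 4.4. A degenerate non-example

The condition $Q_x\in\Sigma$ alone is not sufficient, even for $m=1$. Let $\phi$ be smooth, concave and nondecreasing, with $\phi(s)=s-s^5$ near $0$. Suppose $\phi$ is constant beyond some value smaller than the injectivity radius of $g$. Then $d=\phi(d_g)$ is a smooth metric with $Q=0$.

Suppose (1) held. By the proof of Theorem 3.1, $\iota$ would be a $C^{1,1}$ isometric immersion whose second fundamental form vanishes almost everywhere. It would then solve $\nabla\mathrm d\iota=0$, so it would be smooth and totally geodesic. This forces $d=d_g$ near the diagonal, which is false.

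## 5. Conclusion

A generic smooth metric is the restriction of a finite-dimensional norm. It is the restriction of a Riemannian distance if $Q$ stays in the interior of the cone of sums of squares, and it is not if $Q$ leaves the cone. For $m\le3$, the first alternative is generic.

We have not characterized chordal metrics when $Q$ touches the boundary of the cone or when strictness fails. Section 4.4 shows that higher-order terms matter there. Our construction also gives no effective bounds on the curvature or injectivity radius of the ambient manifold. Such bounds would be needed to transfer finite-sample estimates from Riemannian submanifolds to metric spaces.

## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 3.2

**1. Small triangles.** We show that if $Q$ is positive definite, then Assumption 1(i) holds for all triples of small diameter. Write $x=\exp_y(au)$ and $z=\exp_y(bw)$ with $u,w$ unit vectors. By symmetry, assume $0<a\le b$. Put $\theta=|u+w|$.

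In normal coordinates at $y$, the Gauss lemma gives $g_p(\xi,\xi)\le|\xi|^2+C|p\wedge\xi|^2$. Using the straight segment from $au$ to $bw$, we obtain
$$d_g^2(x,z)\le|au-bw|^2+Ca^2b^2\theta^2=(a+b)^2-ab\theta^2(1-Cab).$$
So $a+b-d_g(x,z)\ge a\theta^2/8$ for small $b$.

Let $e=d_g-d$. By (3), $|\mathrm de|\le Cd_g^2$. Along the geodesic $\gamma(s)=\exp_y(sw)$, for $s\le t$,
$$e(\gamma(s),\gamma(t))=(t-s)^3q(s,t),$$
where $q$ is smooth and $q(s,s)=Q(\dot\gamma(s))/24>0$. Hence $-\partial_s\partial_te\ge c(t-s)$ for small $t-s$. Integrating over $[-a,0]\times[0,b]$ gives, with $x'=\gamma(-a)$,
$$e(x',z)-e(x',y)-e(y,z)\ge cab^2.$$
Replacing $x'$ by $x$ changes the left side by at most $Cab^2\theta$. Altogether,
$$d(x,y)+d(y,z)-d(x,z)\ge a\big(\theta^2/8-Cb^2\theta+cb^2\big)\ge a\big(cb^2-2C^2b^4\big),$$
which is positive for small $b$. All constants are uniform for $D$ in a $C^\infty$-neighborhood.

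**2. Openness.** The function $P$ depends continuously on $D$ and always vanishes to order four on the diagonal. So Assumptions 1(ii) and 2 are open.

For Assumption 1(i), Step 1 handles triples of diameter at most some $r_1$, uniformly near a strict metric. Consider a larger triple with $0<d_g(x,y)\le r_2$, where $r_2\ll r_1$. By Assumption 1(ii), the gradient of $d(\cdot,z)$ has norm at most $1-c$ along the short geodesic from $x$ to $y$, with $c$ independent of $r_2$. For small $r_2$, this gives
$$d(x,z)-d(y,z)\le(1-c)\,d_g(x,y)<d(x,y),$$
again uniformly. The case $0<d_g(y,z)\le r_2$ is symmetric. The remaining triples lie in a compact set on which the inequality is strict.

**3. Extension of a germ.** Take $s_0>0$ small. Let $\phi$ be smooth and concave, with $\phi(s)=s$ near $0$, $\phi'>0$ on $[0,s_0)$, and $\phi'=0$ afterwards. Set $\tilde d=\phi(d)$ near the diagonal, and extend it by the constant $\phi(s_0)$. Since $\phi'\le1$, Assumption 1(ii) holds.

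Assumption 1(i) is immediate if $\tilde d(x,y)$ or $\tilde d(y,z)$ equals $\phi(s_0)$. Otherwise $a=d(x,y)$ and $b=d(y,z)$ lie in $(0,s_0)$, and $d(x,z)<a+b$ by Step 1. Therefore
$$\tilde d(x,z)\le\phi(a+b)\le\phi(a)+\phi(b).$$
The first inequality is strict if $a+b\le s_0$. The second is strict if $a+b>s_0$, since $\phi$ is then not linear on $[0,a+b]$. ∎

### A.2. Proof of Lemma 3.4

Let $g_0,Q^0$ be the invariants of $D_0$, and write $(p,z)$ for points of $Y$. It suffices to construct $h_0$ near $\mathcal M$, since we can then patch it with the Euclidean metric.

**1. Order four.** Extend $g_0$ to a Riemannian metric on a tubular neighborhood of $\mathcal M$ in $\mathbb R^n$. Average it under the reflection in the fibers to obtain $\bar g$. Then $\mathcal M$ is totally geodesic for $\bar g$.

By Assumption 2 and Section 2.1, there is for each $x$ an inner product $G_x$ on $Z$ with
$$G_x(vv^T,vv^T)=Q^0_x(v)\qquad(v\in T_x\mathcal M).$$
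This is a surjective linear constraint that depends smoothly on $x$, so smooth positive definite solutions exist locally. A partition of unity gives a global solution, which we extend to $p$ near $\mathcal M$. Set
$$h^{(2)}=\bar g_p(\mathrm dp,\mathrm dp)-2G_p(z,\mathrm dp\,\mathrm dp^T)+G_p(\mathrm dz,\mathrm dz).$$
For $\zeta\in Z$, we have $\langle\mathrm{II}(v,v),\zeta\rangle=-\frac12\partial_\zeta h^{(2)}(v,v)=G_x(\zeta,vv^T)$. Thus $\mathrm{II}(v,v)=(0,vv^T)$ and $|\mathrm{II}(v,v)|^2=Q^0_x(v)$. By Lemmas 3.3 and 3.1(a), $D_0-d^2_{h^{(2)}}=O(r^6)$.

**2. Higher orders.** Consider any metric with the same 1-jet as $h^{(2)}$ along $\mathcal M$. Its short geodesic $(p(t),z(t))$ from $x$ to $y=\exp^{g_0}_xv$ satisfies $\ddot z=-vv^T+O(|v|^3)$ and $z(0)=z(1)=0$. Hence
$$\dot p=v+O(|v|^2),\qquad z(t)=\tfrac12t(1-t)\,vv^T+O(|v|^3).\tag{10}$$
For a smooth family $h_s$ of such metrics, with short geodesics $\gamma_s$, the first variation formula gives
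$$\partial_s\,d_{h_s}^2(x,y)=\int_0^1(\partial_sh_s)(\dot\gamma_s,\dot\gamma_s)\,dt.\tag{11}$$

Suppose that $l\ge3$ and
$$D_0-d^2_{h^{(l-1)}}=T_x(v)+O(|v|^{2l+1}),$$
with $T_x$ of degree $2l$. A monomial of degree $2l$ is a product of $l$ quadratic monomials. So we can write $T_x(v)=A_x(vv^T;v)$, where $A_p(z;\xi)$ is smooth in $p$, a form of degree $l-1$ in $z$, and a quadratic form in $\xi$. Put
$$h^{(l)}=h^{(l-1)}+c_l^{-1}A_p(z;\mathrm dp),\qquad c_l=\int_0^1\big(\tfrac12t(1-t)\big)^{l-1}dt.$$
The 1-jet along $\mathcal M$ is unchanged, because $l-1\ge2$. Apply (10) and (11) to the segment from $h^{(l-1)}$ to $h^{(l)}$. The squared distance increases by $T_x(v)+O(|v|^{2l+1})$. By Lemma 3.1(a), $D_0-d^2_{h^{(l)}}=O(r^{2l+2})$.

Borel's lemma gives a smooth $h_0$ with $h_0-h^{(l)}=O(|z|^l)$ for every $l$. By (10) and (11), $d_{h_0}^2-d_{h^{(l)}}^2=O(r^{2l+2})$. Hence $D_0-d_{h_0}^2$ is flat. ∎

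### A.3. Proof of Lemma 3.5

**1. Local inverses.** For a point of $\mathbb R^N$ with $Y'$-component $(\mu_1,\mu_2,\mu_3)$, define
$$\kappa=\mu_2-\mu_1\mu_1^T,\qquad u=\frac{\mu_3-(\operatorname{tr}\mu_2)\mu_1-2\mu_2\mu_1+2|\mu_1|^2\mu_1}{\operatorname{tr}\kappa},\qquad W=4\kappa+uu^T.$$
At $\Gamma(x,y,t)$, the matrix $\kappa$ is the covariance of $(1-t)\delta_x+t\delta_y$, and the numerator of $u$ is its contracted third central moment. With $w=y-x$, we find
$$\mu_1=x+tw,\qquad\kappa=t(1-t)ww^T,\qquad u=(1-2t)w,\qquad W=ww^T.$$
So $\operatorname{tr}\kappa>0$ on $S$, while $\kappa=0$ on $\iota(\mathcal M)$.

Fix a point of $\Omega$, and choose $i$ with $|w_i|\ge r/\sqrt n$. Let $\pi$ be the nearest-point projection to $\mathcal M$ in $\mathbb R^n$. On a neighborhood $U\subset\{\operatorname{tr}\kappa>0\}$ of the image of this point, set
$$\tilde w=\frac{We_i}{\sqrt{W_{ii}}},\qquad\tilde t=\frac12\Big(1-\frac{u\cdot\tilde w}{|\tilde w|^2}\Big),\qquad R=\big(\pi(\mu_1-\tilde t\tilde w),\ \pi(\mu_1+(1-\tilde t)\tilde w),\ \tilde t\big).$$
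Then $R\colon U\to\Omega$ is smooth, and
$$R(\Gamma(\omega))\in\{\omega,\tau\omega\}\qquad\text{for every }\omega\in\Omega\text{ with }\Gamma(\omega)\in U.\tag{12}$$
This proves Proposition 3.1(b).

If $t\in[\frac13,\frac23]$, all denominators above are at least $cr^2$. Moving the point by $c'r^3$ changes $u$ and $\tilde w$ by $O(c'r)$, $W$ by $O(c'r^2)$, and $\tilde t$ by $O(c')$. So we may take $U$ to be a ball of radius $c'r^3$, with $c'$ small and fixed. On this ball, $\|R\|_{C^k}\le C_kr^{-\ell_k}$ for every $k$. The case $k=1$, together with (12), gives the singular value bound.

**2. Extension.** Let $f$ be admissible. Use a dyadic partition of unity in $r$ to write $f=\sum_{j\ge0}f_j$, with $f_j$ supported in
$$K_j=\{2^{-j-1}\le r\le2^{-j+1},\ \tfrac13\le t\le\tfrac23\}.$$
By flatness, $\|f_j\|_{C^k}=O(2^{-jp})$ for all $k$ and $p$.

Rescale a lattice partition of unity on $\mathbb R^N$ to obtain functions $\varphi_{ji}$ with supports of diameter $c2^{-3j}$. Keep those whose supports meet $\Gamma(K_j)$. For small $c$, each such support lies in the domain of an inverse $R_{ji}$ from Step 1. Define
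$$\tilde f=\sum_j\sum_i\varphi_{ji}\cdot(f_j\circ R_{ji}).$$
For fixed $j$, the supports have bounded overlap, and derivatives of $\varphi_{ji}$ and $R_{ji}$ of a given order are bounded by a fixed power of $2^j$. So the series converges in every $C^k$. By (12) and $\tau$-invariance, $\tilde f\circ\Gamma=f$. This proves (i).

For (ii), split $\beta=\sum_j\beta_j$ in the same way and put
$$\tilde f(q)=\sum_j\sum_i\varphi_{ji}(q)\,\big\langle\beta_j(R_{ji}q),\ q-\Gamma(R_{ji}q)\big\rangle.$$
This series converges for the same reason, and it vanishes on $S$. Since $\beta_j$ annihilates the image of $\mathrm d\Gamma$, the differential of $\tilde f$ along $S$ is $\beta$.

In both series, each term vanishes near $\iota(\mathcal M)$. By (12), each term also vanishes near every $\Gamma(x,y,t)$ with $t\notin[\frac13,\frac23]$. So the sums are flat at those points. ∎

### A.4. Proof of Lemma 3.6

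Let $A\subset\mathcal M$ be the set of ends of $\omega$, which has one or two elements. We construct the function on a compact neighborhood $B$ of $A$ and then extend it.

**1. Interior points.** Let $\omega=(x,y)$. Set
$$f=d(x,\cdot)-L\,d_g^2(y,\cdot)\ \text{ near }y,\qquad f=d(x,y)-d(\cdot,y)+L\,d_g^2(x,\cdot)\ \text{ near }x.$$
The function $f(y')-f(x')-d(x',y')$ vanishes at $\omega$ together with its differential. Its Hessian there is negative definite for large $L$. The same is then true of $\sigma f-1$.

By Assumption 1(ii), $|\mathrm df|<1$ at $x$ and at $y$. So if $B$ is the union of two small balls, then $\sigma f<1$ at every point of $\widehat{\mathcal M}\setminus\{\omega\}$ with ends in $B$.

**2. Boundary points.** Let $\omega=(p,v,0)$ and $q=Q_p(v)>0$. Take normal coordinates $\xi$ at $p$ with $v=e_1$. Let $u=d_g(\exp_p(-av),\cdot)$ for a small $a>0$, and set
$$f=u-\tfrac q6\,\xi_1|\xi|^2-L\xi_1^5.$$
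Then $\operatorname{grad}f(p)=v$ and
$$|\mathrm df|^2=1-\tfrac q3\big(|\xi|^2+2\xi_1^2\big)+O(|\xi|^3).$$
Hence $f_1$ has a nondegenerate local maximum on the unit tangent bundle at $(p,v)$, with value $1$.

Also $f_3(p,v)=-q$, so $\partial_\rho\sigma f(\omega)=0$ by (9). By (9) again, the term $-L\xi_1^5$ contributes exactly $-L\rho^2$ to the 2-jet of $\sigma f$ at $\omega$. So the full Hessian is negative definite for large $L$.

Finally, $\mathrm df_p(v')<1$ for unit vectors $v'\ne v$. So if $B$ is a small ball about $p$, we again have $\sigma f<1$ at every point of $\widehat{\mathcal M}\setminus\{\omega\}$ with ends in $B$.

**3. Extension.** Take open sets $A\subset B_1\Subset B_2\Subset\operatorname{int}B$. Let $\zeta\colon\mathcal M\times\mathcal M\to[0,1]$ be smooth and symmetric, equal to $0$ near $A\times A$ and to $1$ outside $B_1\times B_1$.

For small $\eta>0$, the function $d'=(1-\eta\zeta)d$ is a metric by Lemma 3.2(a). By compactness, $f$ is also 1-Lipschitz on $B$ for $d'$ when $\eta$ is small. Its McShane extension
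$$F(z)=\min_{b\in B}\big(f(b)+d'(b,z)\big)$$
is 1-Lipschitz on $\mathcal M$ for $d'$. In particular, $|\mathrm dF|\le1-\eta$ almost everywhere outside $\overline B_1$.

Mollify $F$ in charts away from $\overline B_2$ and patch with a partition of unity. This gives smooth functions $F_j\to F$ uniformly, with $F_j=f$ on $B_2$ and $|\mathrm dF_j|\le1-\eta/2$ outside $\overline B_1$.

It remains to consider pairs not contained in $B_2$. If such a pair has $d_g\le r_1$ with $r_1$ small, its geodesic avoids $\overline B_1$. Then
$$\sigma F_j\le(1-\eta/2)\,d_g/d\le1-\eta/4,$$
and this bound passes to boundary points of $\widehat{\mathcal M}$. If $d_g\ge r_1$, uniform convergence gives $\sigma F_j\le1-\eta+o(1)$. So $f_\omega=F_j$ has the required properties for large $j$. ∎
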